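\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\bA{{\bf A}} \def\bH{{\bf H}} \def\bI{{\bf I}} \def\bK{{\bf K}} \def\bW{{\bf W}}
\def\ba{{\bf a}} \def\bc{{\bf c}} \def\be{{\bf e}} \def\bg{{\bf g}} \def\bq{{\bf q}}
\def\bs{{\bf s}} \def\bv{{\bf v}} \def\bx{{\bf x}} \def\by{{\bf y}}
\def\bxi{\boldsymbol{\xi}} \def\bD{\boldsymbol{\Delta}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{One Short Proof for Two Quantized Adaptive Subgradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized gradients and sparse models both lower the cost of distributed training. Xu et al.\ combine them in two algorithms, QCMD adagrad and QRDA adagrad, and state an $O(1/\sqrt T)$ rate for each, with a separate argument for each. We give one elementary proof for both. Subtracting consecutive QRDA updates turns dual averaging into a gradient step. The term that the $l_1$ penalty contributes to this step is not a subgradient, but after summation it satisfies the subgradient inequality. Expanding a square then handles both algorithms, with no conjugate function, follow-the-leader lemma or stability lemma. The two inequalities as originally printed are false for some parameter values. We prove corrected forms under the original hypotheses, show that each correction is needed, and recover the printed inequalities under an explicit condition on $T$.
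\end{abstract}

\section{Introduction}

When a large model is trained on many workers, exchanging gradients can take longer than computing them. Unbiased quantizers such as QSGD \cite{qsgd} and TernGrad \cite{terngrad} shorten the messages at the price of noise. Xu et al.\ \cite{xu} feed quantized gradients to the two $l_1$-regularized forms of adagrad \cite{duchi}, composite mirror descent (CMD) and regularized dual averaging (RDA) \cite{xiao}. Their main result, Theorems 1 and 2 of \cite{xu}, is that the resulting algorithms, \textbf{\textit{QCMD adagrad}} and \textbf{\textit{QRDA adagrad}}, keep the rate $O(1/\sqrt T)$.

The usual analysis treats the two algorithms differently. For mirror descent one follows the squared distance to the comparator, which is easy. For regularized dual averaging one follows the optimal value of a growing auxiliary problem, and must show that this value or its minimizer is stable.

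We show that the second argument can be dropped. In round $t$, QRDA adagrad subtracts $t\bxi_t$ for a subgradient $\bxi_t$ of $\lambda\|\cdot\|_1$ at the new iterate $\bx_{t+1}$. The increment
\[
\bs_t=t\bxi_t-(t-1)\bxi_{t-1}
\]
need not be a subgradient anywhere. However, $\langle\bs_t,\bx_{t+1}\rangle\ge\lambda\|\bx_{t+1}\|_1$ and $\|\bs_1+\dots+\bs_T\|_\infty\le T\lambda$, and the distance argument uses nothing else.

This paper contributes the following.
\begin{itemize}
\item A single deterministic inequality covers both algorithms (Proposition~\ref{prop}). Each theorem follows from it by Young's inequality and one scalar sum. No outside result is invoked.
\item The theorems keep the regret, step sizes and hypotheses of \cite{xu}. They also allow every $\eta<1/L$ for QCMD adagrad and every $\delta>0$ for QRDA adagrad.
\item The printed bounds of \cite{xu} cannot be proved without restriction, since they have counterexamples (Section~\ref{sec:ex}). Corollary~\ref{cor} gives a range of $T$ in which they hold word for word.
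\end{itemize}

\section{Related Work}

Three lines of work bear on the proof.

\textbf{Adaptive regret bounds.} Adagrad is due to Duchi et al.\ \cite{duchi} and McMahan and Streeter \cite{ms}. For exact gradients and $\delta$ at least the largest gradient entry, Theorem~\ref{thm:rda} is essentially the dual averaging bound of \cite{duchi}. That proof, which \cite{xu} follows, uses conjugate functions and the duality between strong convexity and smoothness. The simplest alternatives we know are those of McMahan \cite{mcmahan}, Joulani et al.\ \cite{joulani} and Orabona \cite{orabona}. They treat dual averaging by a follow-the-leader decomposition together with strong convexity of the cumulative objective. Mirror descent then needs a second bound \cite{joulani,orabona} or an equivalence theorem \cite{mcmahan}. These frameworks are much more general than ours. For QCMD adagrad alone, Proposition~\ref{prop} is the classical distance computation (see \cite{ou} for a recent use). What we save is the whole second half of the analysis.

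\textbf{Dual averaging as a gradient step.} Without a composite term, Jelassi and Defazio \cite{jelassi} subtract consecutive updates to write dual averaging as gradient descent with a pull towards the initial point. Fang et al.\ \cite{fang} add such a pull to mirror descent and analyse it by telescoping distances, with scalar learning rates. For composite losses they use a proximal variant of their own method. These two works are the closest to ours, and we take the differencing and the anchor from them. Related unifications are those of Siegel and Xu \cite{siegel}, and of Juditsky et al.\ \cite{juditsky} for a fixed regularizer. The step we have not seen elsewhere is the use of the two properties of $\bs_t$ above, which lets the plain squared distance handle $l_1$-regularized dual averaging itself.

\textbf{Noise and adaptive step sizes.} Absorbing the smoothness term into the proximal term is standard \cite{lan} and is also done in \cite{xu}. Li and Orabona \cite{lo} stress that the adagrad step size is correlated with the current gradient, and they delay it by one round. We delay it only in the analysis. Lemma~\ref{lem} combines the usual adagrad sum \cite{auer,duchi} with the familiar telescoping of inverse step sizes (e.g.\ \cite{lkl}).

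\section{Problem Definition and Our Approach}

\textbf{Notations:} Vectors and matrices are bold. For a nonnegative diagonal matrix $\bA$, put $\|\bv\|_\bA^2=\bv^\top\bA\bv$. Soft thresholding at level $r\ge0$ is $\soft(\bv,r)_i=\sign(v_i)[|v_i|-r]_+$. By Young's inequality we mean
$\langle\bv,\by\rangle\le\frac{r}{2}\|\bv\|^2_{\bA^{-1}}+\frac1{2r}\|\by\|_\bA^2$ for $r>0$ and $\bA\succ0$.

\subsection{Problem Definition}

Let $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ be the convex mini-batch losses. Let $\phi(\bx)=\lambda\|\bx\|_1$ with $\lambda\ge0$, and put $F_t=f_t+\phi$. As in \cite{xu}, expectations are over the quantization. The losses, the initial point $\bx_1$ and the comparator $\bx^*\in\mathbb R^d$ are fixed, and $\bx^*$ is arbitrary.

In round $t$ the workers receive a square-integrable vector $\bq_t$ with
\begin{equation}\label{unbiased}
\E[\bq_t\mid\bq_1,\dots,\bq_{t-1}]=\bg_t\in\partial f_t(\bx_t).
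\end{equation}
By the tower property, this holds when the workers and then the server apply an unbiased quantizer. It is the hypothesis of the analysis in \cite{xu}. The threshold quantizer and the coordinate selection of that paper need not satisfy it, and we make no claim for them when it fails.

The two regrets studied in \cite{xu} are
\[
R_T^+=\frac1T\sum_{t=1}^T\E[F_t(\bx_{t+1})-F_t(\bx^*)],\qquad
R_T=\frac1T\sum_{t=1}^T\E[F_t(\bx_t)-F_t(\bx^*)].
\]

\subsection{Quantized CMD Adagrad and Quantized RDA Adagrad}

Fix $\eta>0$ and $\delta\ge0$. For $t\ge0$ let $c_{t,i}=(\sum_{\tau\le t}q_{\tau,i}^2)^{1/2}$ and $\bH_t=\delta\bI+\diag(\bc_t)$, so that $\bH_0=\delta\bI$. We assume $\bH_1\succ0$. Multiplied by $\bH_t$, the update rules (16) and (17) of \cite{xu} read
\begin{align}
\text{QCMD:}\quad&\bH_t\bx_{t+1}=\soft(\bH_t\bx_t-\eta\bq_t,\ \eta\lambda),\label{cmd}\\
\text{QRDA:}\quad&\bH_t\bx_{t+1}=\soft\Big(-\eta\sum_{\tau\le t}\bq_\tau,\ t\eta\lambda\Big),\qquad\bx_1=\mathbf 0.\label{rda}
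\end{align}
Convexity of $f_t$ and the choice $\bx_1=\mathbf 0$ in \eqref{rda} are implicit in \cite{xu}, whose proofs use both. We write
\[
S_T=\sum_{i=1}^dc_{T,i},\quad G_\infty=\max_{i\le d}c_{T,i},\quad
B=\max_{t\le T}\|\bq_t\|_\infty,\quad D_\infty=\max_{t\le T}\|\bx_t-\bx^*\|_\infty .
\]
Then $S_T\le dG_\infty$ and $B\le G_\infty\le B\sqrt T$. Both updates give $\|\bx_{t+1}\|_\infty\le\|\bx_1\|_\infty+\eta t$, so all expectations below are finite.

\subsection{One Inequality for Both Algorithms}

Let $\be_t=\bx_{t+1}-\bx_t$. The algorithms differ in an anchor $\ba_t$ and a matrix $\bK_t$:
\[
(\ba_t,\bK_t)=(\bx_t,\bH_t)\ \text{ for QCMD},\qquad
(\ba_t,\bK_t)=(\mathbf 0,\bH_{t-1})\ \text{ for QRDA}.
\]

\begin{proposition}\label{prop}
Let $\rho=\max_{t\le T}\|\ba_t-\bx^*\|_\infty$. For either algorithm and any vectors $\bq_1,\dots,\bq_T$,
\[
\sum_{t=1}^T\Big[\langle\bq_t,\bx_{t+1}-\bx^*\rangle+\frac{\|\be_t\|^2_{\bK_t}}{2\eta}+\phi(\bx_{t+1})-\phi(\bx^*)\Big]
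\le\frac{\delta\|\bx_1-\bx^*\|_2^2+\rho^2S_T}{2\eta}.
\]
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:prop}.
\end{proof}

\textbf{Remark:} The proposition holds along every sample path. Here $\rho=D_\infty$ for QCMD adagrad and $\rho=\|\bx^*\|_\infty$ for QRDA adagrad, which explains why only the first rate depends on how far the iterates travel.

\section{Convergence Analysis}

The quantization noise is controlled by one sum, in which the weight of $\bq_t$ is known before $\bq_t$ is drawn.

\begin{lemma}\label{lem}
Let $w>0$ satisfy $w\bI\preceq\bH_1$. Put $\bW_0=w\bI$ and $\bW_t=\bH_t$ for $t\ge1$. Then
\[
\sum_{t=1}^T\|\bq_t\|^2_{\bW_{t-1}^{-1}}\le2S_T+\frac{dB^2}{w}.
\]
The last term can be omitted if $w=\delta\ge B$.
\end{lemma}
\begin{proof}
Fix a coordinate, drop its index, and let $w_t$ be the corresponding entry of $\bW_t$. Since $q_t^2=c_t^2-c_{t-1}^2$, we have $q_t^2/k\le2(c_t-c_{t-1})$ for every positive $k\ge c_t$. If $w=\delta\ge B$, take $k=w_{t-1}=\delta+c_{t-1}$. Otherwise take $k=w_t\ge w_{t-1}$, which gives
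\[
\frac{q_t^2}{w_{t-1}}\le2(c_t-c_{t-1})+B^2\Big(\frac1{w_{t-1}}-\frac1{w_t}\Big).
\]
Sum over rounds and coordinates.
\end{proof}

\begin{theorem}\label{thm:cmd}
Run QCMD adagrad under \eqref{unbiased}. Suppose that each $f_t$ is $L$-smooth, that $\eta L<1$, and that $\bH_t\succeq\bI$ for $t\ge1$, i.e.\ $\psi_t=\frac12\|\cdot\|^2_{\bH_t}$ is $1$-strongly convex. With $\beta=\eta/(1-\eta L)$,
\[
R_T^+\le\frac1T\,\E\Big[\Big(\beta+\frac{D_\infty^2}{2\eta}\Big)S_T
+\frac{\delta\|\bx_1-\bx^*\|_2^2}{2\eta}+\frac{\beta dB^2}{2}\Big].
\]
The step size $\eta=2/(1+2L)$ of \cite{xu} gives $\beta=2$, and $\eta=1/(1+L)$ gives $\beta=1$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:cmd}.
\end{proof}

\begin{theorem}\label{thm:rda}
Run QRDA adagrad under \eqref{unbiased} with any $\eta,\delta>0$. Then
\[
R_T\le\frac1T\,\E\Big[\Big(\eta+\frac{\|\bx^*\|_\infty^2}{2\eta}\Big)S_T
+\frac{\delta\|\bx^*\|_2^2}{2\eta}+\frac{\eta dB^2}{2\delta}\mathbf 1_{\{B>\delta\}}\Big].
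\]
The last term vanishes under the condition $\delta\ge B$ of \cite[Lemma 2]{xu}.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:rda}.
\end{proof}

The bounds printed in \cite{xu} have $D_\infty$ and $G_\infty$ outside the expectation. To compare with them, in the rest of this section we replace $D_\infty$, $G_\infty$ and $B$ by their essential suprema, and assume $0<G_\infty<\infty$.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:cmd}, if $\eta=2/(1+2L)$ and $\sqrt T\ge\max\{2+B,\ D_\infty(1+\delta/G_\infty)\}$, then
\begin{equation}\label{printed1}
R_T^+\le\frac{dG_\infty}{\sqrt T}+\frac{dG_\infty D_\infty}{2\eta\sqrt T}.
\end{equation}
In Theorem~\ref{thm:rda}, if $\eta\sqrt T\ge2+(B/\delta)\mathbf 1_{\{B>\delta\}}$, then
\begin{equation}\label{printed2}
R_T\le\frac{\delta\|\bx^*\|_2^2}{\eta T}+\Big(\frac{\|\bx^*\|_\infty^2}{\eta}+\frac{\eta^2}{2}\Big)\frac{dG_\infty}{\sqrt T}.
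\end{equation}
\end{corollary}
\begin{proof}
Insert $S_T\le dG_\infty$, $B^2\le BG_\infty$ and, in Theorem~\ref{thm:cmd}, $\|\bx_1-\bx^*\|_2^2\le dD_\infty^2$. This gives
\begin{align*}
R_T^+&\le\frac{dG_\infty}{T}\Big[2+B+\frac{D_\infty^2}{2\eta}\Big(1+\frac{\delta}{G_\infty}\Big)\Big],\\
R_T&\le\frac{\delta\|\bx^*\|_2^2}{2\eta T}+\frac{dG_\infty}{T}\Big[\frac{\|\bx^*\|_\infty^2}{2\eta}+\frac\eta2\Big(2+\frac B\delta\mathbf 1_{\{B>\delta\}}\Big)\Big].
\end{align*}
Now compare term by term.
\end{proof}

\textbf{Remark:} Inequalities \eqref{printed1} and \eqref{printed2} are the conclusions of Theorems 1 and 2 of \cite{xu}. Since $G_\infty$ can grow like $\sqrt T$, their right sides need not tend to zero. Our leading terms have $S_T/T\le dG_\infty/T\le dB/\sqrt T$ in place of $dG_\infty/\sqrt T$. So Theorems~\ref{thm:cmd} and~\ref{thm:rda} do give the announced rate $O(1/\sqrt T)$ whenever $B$, and for QCMD adagrad also $D_\infty$, stay bounded. In that regime the conditions of Corollary~\ref{cor} hold for all large $T$.

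\section{Examples}\label{sec:ex}

Theorem~\ref{thm:cmd} differs from \eqref{printed1} by the square on $D_\infty$, two terms of order $1/T$, and the coefficient $2$. Theorem~\ref{thm:rda} has $\eta$ where \eqref{printed2} has $\eta^2/2$. The following examples, all with $d=1$, show that none of these is a loss in our proof. The proofs do not depend on them.

\textbf{The square on $D_\infty$.} Let $f_t(x)=x^2/4$ for $|x|\le2$ and $f_t(x)=|x|-1$ otherwise. Then $L=1/2$ and $\eta=2/(1+2L)=1$. Take $\lambda=0$, $x^*=0$ and exact gradients. While the iterates are at least $2$, QCMD adagrad gives
\[
x_{t+1}=x_1-\sum_{\tau\le t}\frac1{\delta+\sqrt\tau}.
\]
With $\delta=1$ and $x_1=10\sqrt T$, all iterates are at least $8\sqrt T$, so $R_T^+\ge8\sqrt T-1$. The right side of \eqref{printed1} is $1+5\sqrt T$, so \eqref{printed1} has a counterexample for every $T$. Without the square, the bound of Theorem~\ref{thm:cmd} would be $O(1)$ and would fail too.

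\textbf{The term in $\delta$.} In the same example take $\delta=T$ and $x_1=3$. All iterates are at least $2$, so $R_T^+\ge1$. The other terms of Theorem~\ref{thm:cmd} are $O(1/\sqrt T)$.

\textbf{The term in $B^2$.} Let $T=\delta=\eta=1$, $x_1=x^*=\lambda$ and $f_1(x)=(x-\lambda)^2/4-\lambda x$. Then $L=1/2$ and $F_1\ge0=F_1(x^*)$. Let $q_1$ be $0$ or $-2\lambda$ with equal probability. If $q_1=0$ then $x_2=0$, so $R_1^+\ge\lambda^2/8$. The other terms of Theorem~\ref{thm:cmd} add up to $2\lambda$, which is smaller for $\lambda>16$.

This example also refutes the step $\E\|\bq_t-\bg_t\|^2_{\bH_t^{-1}}\le\E\|\bq_t\|^2_{\bH_t^{-1}}$ of \cite{xu}, whose left side is here at least $\lambda^2/2$ and whose right side is at most $\lambda$. That is why Lemma~\ref{lem} uses delayed weights.

\textbf{The coefficient $2$.} Let $f_t=0$, $L=0$, $\eta=2$, $\delta\ge1$, $x_1=x^*=0$ and $\lambda=1/N$. Split $T=nN$ rounds into $n$ blocks of length $N$. Let $q_t$ be a fair random sign in the first round of each block, and $0$ otherwise. After round $j$ of block $k$, the QCMD iterate has absolute value $2(1-j/N)/(\delta+\sqrt k)$. Hence, as $n\to\infty$,
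\[
TR_T^+=\Big(1-\frac1N\Big)\sum_{k=1}^n\frac1{\delta+\sqrt k}\sim2\Big(1-\frac1N\Big)S_T,
\]
while $B=1$ and $D_\infty\le2/\delta$. Taking $N$ and $\delta$ large shows that, at the step size of \cite{xu}, no absolute constant below $2$ can replace $\beta$ as the coefficient of $S_T$.

\textbf{The coefficient $\eta$.} Run QRDA adagrad with exact gradients on $f_t(x)=(-1)^{t+1}x$, with $\lambda=0$, $\delta=1$, $x^*=0$ and $T$ even. Then $x_{t+1}=-\eta/(1+\sqrt t)$ for odd $t$ and $x_{t+1}=0$ for even $t$, so
\[
TR_T=\sum_{t<T,\ t\text{ odd}}\frac{\eta}{1+\sqrt t}\sim\eta\sqrt T=\eta S_T .
\]
Thus the coefficient $\eta$ is sharp. For $T=2$ we get $R_2=\eta/4$, while \eqref{printed2} asserts $R_2\le\eta^2/2$. This is false for $\eta<1/2$.

\section{Conclusion}

QCMD adagrad and QRDA adagrad obey one recursion with two different anchors. The $l_1$ term needs to act as a subgradient only in total, so the distance argument for gradient descent proves the $O(1/\sqrt T)$ rate for both. Quantization enters only through unbiasedness and one scalar sum.

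\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}
\begin{proof}
Soft thresholding moves each coordinate towards zero by at most the threshold, and by exactly the threshold if the result is nonzero. So \eqref{cmd} and \eqref{rda} read, respectively,
\begin{equation}\label{lin}
\bH_t\bx_{t+1}=\bH_t\bx_t-\eta(\bq_t+\bxi_t),\qquad
\bH_t\bx_{t+1}=-\eta\Big(\sum_{\tau\le t}\bq_\tau+t\bxi_t\Big),
\end{equation}
where $\|\bxi_t\|_\infty\le\lambda$ and $\langle\bxi_t,\bx_{t+1}\rangle=\phi(\bx_{t+1})$. The second formula also holds for $t=0$, with $\bxi_0=\mathbf 0$.

Put $\bs_t=\bxi_t$ for QCMD and $\bs_t=t\bxi_t-(t-1)\bxi_{t-1}$ for QRDA. In both cases $\|\sum_{t\le T}\bs_t\|_\infty\le T\lambda$. Also $\langle\bs_t,\bx_{t+1}\rangle\ge\phi(\bx_{t+1})$, for QRDA because $\langle\bxi_{t-1},\bx_{t+1}\rangle\le\phi(\bx_{t+1})$. Hence
\begin{equation}\label{total}
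\sum_{t=1}^T[\phi(\bx_{t+1})-\phi(\bx^*)]\le\sum_{t=1}^T\langle\bs_t,\bx_{t+1}-\bx^*\rangle .
\end{equation}

Let $\bD_t=\bH_t-\bH_{t-1}\succeq0$. The first formula of \eqref{lin}, and the difference of consecutive instances of the second, both say that
\[
\eta(\bq_t+\bs_t)=\bH_{t-1}(\bx_t-\bx_{t+1})+\bD_t(\ba_t-\bx_{t+1}).
\]
Take the inner product with $2(\bx_{t+1}-\bx^*)$, and apply $2\langle\bA\bv,\by\rangle=\|\bv+\by\|_\bA^2-\|\by\|_\bA^2-\|\bv\|_\bA^2$ to both terms on the right:
\begin{align*}
2\eta\langle\bq_t+\bs_t,\bx_{t+1}-\bx^*\rangle
={}&\|\bx_t-\bx^*\|^2_{\bH_{t-1}}-\|\bx_{t+1}-\bx^*\|^2_{\bH_t}+\|\ba_t-\bx^*\|^2_{\bD_t}\\
&-\big(\|\be_t\|^2_{\bH_{t-1}}+\|\ba_t-\bx_{t+1}\|^2_{\bD_t}\big).
\end{align*}
The expression in parentheses is at least $\|\be_t\|^2_{\bK_t}$. Sum over $t$. The first two terms telescope to at most $\delta\|\bx_1-\bx^*\|_2^2$, and the third sums to at most $\rho^2\operatorname{tr}(\bH_T-\bH_0)=\rho^2S_T$. Divide by $2\eta$ and use \eqref{total}.
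\end{proof}

\subsection{Proof of Theorem~\ref{thm:cmd}}\label{app:cmd}
\begin{proof}
Use convexity, smoothness and $\bH_t\succeq\bI$. Then apply Young's inequality to $\langle\bg_t-\bq_t,\be_t\rangle$, noting that $L+1/\beta=1/\eta$:
\begin{align*}
f_t(\bx_{t+1})-f_t(\bx^*)&\le\langle\bg_t,\bx_{t+1}-\bx^*\rangle+\frac L2\|\be_t\|^2_{\bH_t}\\
&\le\langle\bq_t,\bx_{t+1}-\bx^*\rangle+\frac{\|\be_t\|^2_{\bH_t}}{2\eta}
+\langle\bg_t-\bq_t,\bx_t-\bx^*\rangle+\frac\beta2\|\bg_t-\bq_t\|^2_{\bH_t^{-1}} .
\end{align*}
The third term has mean zero by \eqref{unbiased}. For the fourth, take $w=1$ in Lemma~\ref{lem}. The matrix $\bW_{t-1}\preceq\bH_t$ is determined by $\bq_1,\dots,\bq_{t-1}$, and a conditional variance is at most the conditional second moment. Therefore
\[
\E\|\bg_t-\bq_t\|^2_{\bH_t^{-1}}\le\E\|\bg_t-\bq_t\|^2_{\bW_{t-1}^{-1}}\le\E\|\bq_t\|^2_{\bW_{t-1}^{-1}} .
\]
Add $\phi(\bx_{t+1})-\phi(\bx^*)$, sum over $t$, take expectations, and apply Proposition~\ref{prop} and Lemma~\ref{lem}.
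\end{proof}

\subsection{Proof of Theorem~\ref{thm:rda}}\label{app:rda}
\begin{proof}
By convexity, \eqref{unbiased} and Young's inequality,
\[
\E[f_t(\bx_t)-f_t(\bx^*)]\le\E\langle\bq_t,\bx_t-\bx^*\rangle
\le\E\Big[\langle\bq_t,\bx_{t+1}-\bx^*\rangle+\frac{\|\be_t\|^2_{\bH_{t-1}}}{2\eta}+\frac\eta2\|\bq_t\|^2_{\bH_{t-1}^{-1}}\Big].
\]
Since $\bx_1=\mathbf 0$, we have $\sum_{t\le T}\phi(\bx_t)\le\sum_{t\le T}\phi(\bx_{t+1})$. Sum over $t$, and apply Proposition~\ref{prop} and Lemma~\ref{lem} with $w=\delta$.
\end{proof}

\end{document}
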